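# Mamba as a Simulator of Measure-Valued Transformers: Fixed-State Universality and the Optimal Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba is known to match attention on one step of associative recall from an infinite i.i.d. context. We ask whether it can match an arbitrary Transformer, and how much context it needs to do so. First, we show that every measure-valued Transformer of depth $L$ is simulated to any accuracy by a Mamba model that sees the query first and has $3L+3$ layers. Its state dimension depends neither on the accuracy nor on the number of stored memories. More generally, suppose that attention weights exceed the uniform weight by a factor of at most $\kappa$. Then a Mamba model with $S$ bits of state reaches accuracy $\varepsilon$ from
$$
\widetilde O\big(\kappa\,\varepsilon^{-2}\,(1+\kappa/S)^{L-1}\big)
$$
tokens, whereas $\widetilde O(\kappa\varepsilon^{-2})$ tokens suffice for the Transformer. Second, we prove a lower bound that matches this up to polylogarithmic factors, simultaneously in $\kappa$, $S$ and $\varepsilon$, for every fixed $L$. The lower bound is unconditional, uses an explicit Transformer of polylogarithmic size, and applies to every streaming algorithm. Thus each attention layer after the first multiplies the context that a recurrent model needs by about $\kappa/S$, and no recurrent architecture improves on Mamba in the worst case.

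## 1. Introduction

A recurrent model compresses its context into a state of fixed size, while a Transformer keeps every token. On a single adversarial prompt this is a serious handicap, as many lower bounds show. The comparison changes when the context is a long sample from a probability measure. Information that the model discards will then appear again, so a longer context may compensate for a small state.

Anonymous (2026) gave evidence for this. They studied the recall–predict task of Kawata & Suzuki (2026), in which a query selects one component of a mixture of tagged measures. They proved that a two-layer Mamba model that sees the query first attains the same learning rate as softmax attention. Their result concerns one recall operation at infinite context length. They list finite contexts, stability constraints and deeper models among the open problems.

One recall operation is special, because only one address has to be remembered. In a deep Transformer every context token issues its own queries, and the answers determine the addresses used in the next layer. Announcing the final query in advance does not reveal these intermediate addresses.

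We therefore ask: **can a small recurrent state reproduce everything that a deep Transformer computes from a measure-valued context, and at what cost in context length?** Our contributions are the following.

- We prove that Mamba simulates every measure-valued Transformer with a state dimension independent of the accuracy. For a fixed Transformer, the error from $T$ tokens is $T^{-1/2}$ up to logarithms, uniformly over all context measures.
- We give the tradeoff between state and context. Let $\kappa$ be the sharpness of attention, which in a recall task is the number of tags. With $S$ bits of state, the context length is
$$
\frac{\kappa}{\varepsilon^2}\Big(1+\frac{\kappa}{S}\Big)^{L-1}, \tag{1}
$$
up to factors polynomial in $\log(\kappa/\varepsilon)$ and in the width and norms of the Transformer.
- We prove that (1) is optimal among all algorithms with $S$ bits of state, including those that know the Transformer's weights and have unlimited computation. We deduce a corresponding limit for contractive models with real-valued states.

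For example, one depth-10 Transformer of polylogarithmic size solves a recall task with $N$ tags from $N^{1+o(1)}$ tokens. Every recurrent model with $N^{o(1)}$ bits of state needs $N^{10-o(1)}$ tokens for this task, and such a Mamba model succeeds with $N^{10+o(1)}$.

## 2. Related Work

**Measure-Valued Associative Memory.** We use the formulation of attention on measures in Furuya et al. (2025). Kawata & Suzuki (2026) and Anonymous (2026) bound the number of training examples needed for one recall step, with the context measure observed exactly. We treat arbitrary depth and count the tokens observed within one context. Query insertion, and the use of a state-space layer to average query-dependent features, are taken from Anonymous (2026).

**State-Space Models and Attention.** State lower bounds are known for copying, multi-hop retrieval and content addressing (Jelassi et al., 2024; Sanford et al., 2024; Arda et al., 2026). Arora et al. (2024) showed that reordering or repeating a prompt helps recurrent models. These works do not determine how an unlimited supply of fresh tokens trades against state size.

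**Memory–Sample Tradeoffs.** Raz (2016) proved an exponential tradeoff for parity learning. Garg et al. (2020) proved polynomial bounds for sparse parities that are tight up to a constant factor in the exponent. Quadratic tradeoffs are known in the random-query model (Raz & Zhan, 2020; Dinur, 2024). Products of factors $N/S$ occur in pebbling layered graphs (Lengauer & Tarjan, 1982), where the resource is computation and memory holds intermediate values verbatim. Our bound counts samples and allows any encoding of the state. To our knowledge, it is the first sample bound whose exact exponent is the depth of a Transformer.

**Technical Tools.** Our estimator adapts multilevel Monte Carlo (Giles, 2008), whose recursive use appears in Hutzenthaler et al. (2022) and Syed & Wang (2023). The new points in the upper bound are the joint dependence on $\kappa$ and $S$ and the realization by S6 layers, which have no feedback from later layers to earlier ones.

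The lower bound uses the XOR encryption of Bellare et al. (1999), studied under memory bounds by Dai et al. (2020), and the density-restoring partition of Göös et al. (2017). Guan et al. (2023) showed, for other encryption schemes, that a small digest of many ciphertexts reveals few plaintexts even after the keys are released. Our Lemma C.4 is a version of that principle with one shared and partly leaked key. Its conclusion is a simulation from i.i.d. samples, which is what allows us to iterate it.

## 3. Simulation Task with Measure-Valued Contexts

Throughout, $\|\cdot\|$ is the maximum norm. Constants $c,C>0$ depend only on the depth $L$ unless stated otherwise.

### 3.1. Measure-Valued Transformers

Tokens and queries lie in $\mathcal X=[-1,1]^d$. A context is a measure $\nu\in\mathcal P(\mathcal X)$.

**Definition 3.1 (Transformer).** A Transformer with depth $L$ and $H$ heads consists of matrices $W_{\ell h}\in\mathbb R^{d\times d}$ and ReLU networks $f_\ell:\mathbb R^{(H+1)d}\to\mathcal X$. Given $\nu$, set $\phi_0(x)=x$. For $\ell\in[L]$ and $h\in[H]$, define
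$$
\begin{aligned}
Z_{\ell h}(x)&=\int e^{\phi_{\ell-1}(x)^\top W_{\ell h}\phi_{\ell-1}(y)}\,d\nu(y),\\
w_{\ell h}(x,y)&=e^{\phi_{\ell-1}(x)^\top W_{\ell h}\phi_{\ell-1}(y)}/Z_{\ell h}(x),\\
a_{\ell h}(x)&=\int w_{\ell h}(x,y)\,\phi_{\ell-1}(y)\,d\nu(y),\\
\phi_\ell(x)&=f_\ell\big(\phi_{\ell-1}(x),a_{\ell1}(x),\dots,a_{\ell H}(x)\big).
\end{aligned}
$$
The output $F(\nu,q)$ on a query $q$ is the first coordinate of $\phi_L(q)$.

Value matrices, output matrices and residual connections are absorbed into $f_\ell$. When $\nu$ is an empirical measure, this is the usual unmasked Transformer.

### 3.2. Statistical Estimation Problem

A recurrent model receives $q$ and then $X_1,\dots,X_T\overset{\text{i.i.d.}}{\sim}\nu$. It must estimate $F(\nu,q)$. The model may depend on $F$, but not on $\nu$.

**Definition 3.2 (Streaming algorithm).** An $S$-bit streaming algorithm has at most $2^S$ states. Its initial state depends on $q$. Each later state is an arbitrary randomized function of the previous state, the current token, the position and $q$. Its output is a randomized function of the last state and $q$.

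This covers all finite-precision recurrent networks, linear attention, sliding-window attention and their hybrids, with the window counted as part of the state.

## 4. Mamba Student Model

We use the architecture of Anonymous (2026), based on Gu & Dao (2024), and allow more than two layers.

### 4.1. Input Encoding and S6 Layer

The input sequence is $q,X_1,\dots,X_T,q$, at positions $0,\dots,T+1$, with fixed markers for the three token types. An S6 layer maps inputs $u_t$ to outputs $o_t$ by
$$
\mathbf h_t=e^{\Delta(u_t)\mathsf A}\mathbf h_{t-1}+\Big(\int_0^{\Delta(u_t)}e^{s\mathsf A}\,ds\Big)\mathsf B(u_t)u_t,
\qquad o_t=\mathsf C(u_t)^\top\mathbf h_t .
$$
Here $\mathsf B$ and $\mathsf C$ are affine matrix-valued maps, $\Delta$ is the softplus of an affine function, and $\mathbf h_{-1}$ is a parameter.

### 4.2. Mamba Class and Infinite-Context Limit

A Mamba model alternates tokenwise ReLU networks with S6 layers. Its output $\mathcal M_\Theta^{(T)}$ is read at position $T+1$. Its *state dimension* is the total dimension of the states of its S6 layers. Its infinite-context operator is
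$$
F_\Theta(\nu,q)=\lim_{T\to\infty}\mathbb E\,\mathcal M^{(T)}_\Theta ,
$$
when the limit exists.

The model has *precision $p$* if, after each update, every state coordinate is replaced by the nearest multiple of $2^{-p}$ in $[-2^p,2^p]$. It is then a streaming algorithm with $O(p)$ bits per state coordinate.

## 5. Target Class

### 5.1. Scale and Sharpness

**Definition 5.1 (Scale).** A Transformer has scale $\Lambda\ge2$ if $d,H\le\Lambda$, the absolute values of the entries of each $W_{\ell h}$ sum to at most $\Lambda$, and each $f_\ell$ is $\Lambda$-Lipschitz.

**Definition 5.2 (Sharpness).** The pair $(\nu,q)$ has sharpness at most $\kappa$ if $w_{\ell h}(x,y)\le\kappa$ for all $\ell,h$, all $x\in\operatorname{supp}\nu\cup\{q\}$ and all $y\in\operatorname{supp}\nu$.

A head that selects one of $N$ equally likely tags has sharpness about $N$. Every pair has sharpness at most $e^{2\Lambda}$. We write
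$$
\lambda:=\Lambda+\log(\kappa/\varepsilon),\qquad \kappa\ge1,\quad 0<\varepsilon\le\tfrac12 .
$$

### 5.2. Context Length Used by Attention

The following concentration bound is the baseline for our comparison.

**Proposition 5.3.** *Let $F$ have depth $L$ and scale $\Lambda$, and let $(\nu,q)$ have sharpness at most $\kappa$. Let $\nu_T$ be the empirical measure of $T\ge\lambda^C\kappa/\varepsilon^2$ samples from $\nu$. Then $|F(\nu_T,q)-F(\nu,q)|\le\varepsilon$ with probability at least $1-\varepsilon$.*

## 6. Main Results

We first construct a Mamba simulator for every Transformer. We then show that no streaming algorithm has a better worst-case context length.

### 6.1. Upper Bound for Mamba

**Theorem 6.1 (Simulation by Mamba).** *Let $F$ have depth $L$, scale $\Lambda$ and $P$ parameters. Let $B$ be an integer with $1\le B\le\kappa$. There is a Mamba model with $3L+3$ S6 layers, state dimension $O(LBHd)$ and at most $(BP\lambda)^C$ parameters with the following property. For every $(\nu,q)$ of sharpness at most $\kappa$ and every*
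$$
T\ \ge\ \lambda^{C}\,\frac{\kappa}{\varepsilon^2}\Big(\frac{\kappa}{B}\Big)^{L-1},
$$
*we have*
$$
\Pr\big(|\mathcal M_\Theta^{(T)}-F(\nu,q)|>\varepsilon\big)\le\varepsilon .
$$
*The output lies in $[-1,1]$ and does not change as $T$ grows beyond this threshold. The same conclusions hold at precision $O_L(\lambda)$.*

The model holds $B$ context tokens for each Transformer layer and treats them as temporary queries. It answers them from later tokens, passes the answers to the layer above, and then takes a new batch. Choosing $B=1$ and $\kappa=e^{2\Lambda}$ removes every assumption on the context.

**Corollary 6.2 (Fixed-state universality).** *For every Transformer $F$ and every $\varepsilon\in(0,\frac12]$, there is a Mamba model with $3L+3$ S6 layers and state dimension $O(LHd)$ whose infinite-context operator exists and satisfies*
$$
\sup_{\nu\in\mathcal P(\mathcal X),\ q\in\mathcal X}|F_\Theta(\nu,q)-F(\nu,q)|\le3\varepsilon .
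$$
*Its output is within $\varepsilon$ of $F(\nu,q)$, with probability at least $1-\varepsilon$, after $O_F(\varepsilon^{-2}\log^C(1/\varepsilon))$ tokens.*

### 6.2. Structured Minimax Lower Bound

The hard contexts are mixtures of tagged measures in which the content of each token encrypts another tagged token. Let $N$ be a power of two. Identify the tags $[N]$ with binary words of length $\log_2N$, and embed bits in $\mathcal X$ as signs.

**Definition 6.3 (Locked measure).** Let $\Omega=\mathbb F_2^b$, let $\mu\in\mathcal P(\Omega)$, and let $s:[N]\to\Omega$ be a *key*. For $a\in[N]^k$, put $s[a]=s(a_1)+\dots+s(a_k)$. Then $\operatorname{Lock}_s\mu$ is the law of
$$
\big(i,\ s(i),\ a,\ X+s[a]\big),
$$
where $i\sim\mathrm{Unif}[N]$, $a\sim\mathrm{Unif}[N]^k$ and $X\sim\mu$ are independent.

One attention layer removes a lock: each token recalls the $k$ key entries that it names and recovers its own $X$. Our contexts consist of a single recall problem under $L-1$ locks.

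**Theorem 6.4 (Lower bound for every recurrent model).** *Fix $L\ge1$. Let $N\ge2$ be a power of two, let $0<\varepsilon\le\frac12$, and put $\vartheta=\log_2(N/\varepsilon)$. There are an explicit depth-$L$ Transformer $F$ of scale $C\vartheta^2$ with at most $\vartheta^C$ parameters, a query $q$, and a finite family $\mathcal V$ of contexts of sharpness at most $N$, such that the following holds for every $S\ge1$.*

*If an $S$-bit streaming algorithm estimates $F(\nu,q)$ within $\varepsilon$, with probability at least $2/3$ for every $\nu\in\mathcal V$, then its context length satisfies*
$$
T\ \ge\ \frac{N}{1600\,\varepsilon^2}\,\max\Big\{1,\ \frac{cN}{S\vartheta^4}\Big\}^{L-1}.
$$

To compare the theorems, let $\kappa\ge2$ and consider Transformers whose scale is polylogarithmic in $\kappa/\varepsilon$ and at least $C\log^2(\kappa/\varepsilon)$. For $S\ge\lambda^C$, take $B=\lfloor\min\{\kappa,S/\lambda^C\}\rfloor$ in Theorem 6.1. In Theorem 6.4, take $N$ to be the largest power of two not exceeding $\kappa$. The optimal worst-case context length is then
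$$
T^\star=\widetilde\Theta\Big(\frac{\kappa}{\varepsilon^2}\Big(1+\frac{\kappa}{S}\Big)^{L-1}\Big),
$$
and Mamba attains it.

The lower bound also constrains real-valued models under the contraction assumption of Anonymous (2026, Assumption 4.1). This remains true if only the expected output at infinite context has to be accurate.

**Corollary 6.5 (Cost of stability).** *Let $\mathbf h_t=\Psi(\mathbf h_{t-1},X_t,q)$ evolve in a Euclidean ball of radius $R_0\ge1$ in $\mathbb R^{d_0}$, where $\Psi$ is $r$-Lipschitz in the state and $r<1$. Let the readout take values in $[-1,1]$ and be $L_0$-Lipschitz, with $L_0\ge1$. Suppose the infinite-context operator is within $1/4$ of $F$ on the family of Theorem 6.4 with $\varepsilon=1/2$. Then*
$$
\frac{d_0^{\,L-1}}{1-r}\ \ge\ \frac{c\,N^L}{\zeta^{5L}},\qquad \zeta:=\log_2\frac{2NR_0L_0}{1-r}.
$$

Thus a small contractive model must have a forgetting time of roughly $N^L$ tokens or more.

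## 7. Conclusion

On measure-valued contexts with the query given first, a Mamba model of fixed state dimension approximates any Transformer. The difference between the two architectures lies in the context length. Recurrence leaves the $\varepsilon^{-2}$ dependence on accuracy unchanged, but it costs a factor $1+\kappa/S$ for each attention layer after the first. At depth one this factor is absent, which is consistent with the agreement between Anonymous (2026) and Kawata & Suzuki (2026) on single-step recall.

The results have limits. They concern unmasked attention and independent tokens, and the exponents of the logarithmic factors grow with $L$. The simulator's weights depend on the target accuracy, and three of its layers do not contract. We prove that these weights exist, not that training finds them. It remains open whether the same law holds for dependent token streams and whether gradient methods can attain it.

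## A. Proof of Proposition 5.3

Put $\Gamma=24\Lambda^2$. For $u,v\in\mathcal X$ and $(z_0,z)\in\mathbb R^{1+d}$, define
$$
g_{\ell h}(u,v)=e^{u^\top W_{\ell h}v}\,(1,v),\qquad
\rho(z_0,z)=\operatorname{clip}\Big(\frac{z}{\max\{z_0,e^{-\Lambda}\}}\Big),
$$
where $\operatorname{clip}$ is the coordinatewise projection onto $[-1,1]$.

**Lemma A.1 (Stability of one layer).** *Let $\delta\le1/\Gamma$, and let $u\in\mathcal X$ satisfy $\|u-\phi_{\ell-1}(x)\|\le\delta$.*

*(a) If $v\in\mathcal X$ and $\|v-\phi_{\ell-1}(y)\|\le\delta$, then*
$$
\|g_{\ell h}(u,v)-g_{\ell h}(\phi_{\ell-1}(x),\phi_{\ell-1}(y))\|\le5\Lambda\delta\,Z_{\ell h}(x)\,w_{\ell h}(x,y).
$$

*(b) If $\|G_h-Z_{\ell h}(x)(1,a_{\ell h}(x))\|\le6\Lambda\delta Z_{\ell h}(x)$ for every $h$, then*
$$
\|f_\ell(u,\rho(G_1),\dots,\rho(G_H))-\phi_\ell(x)\|\le\Gamma\delta .
$$

*Proof.* (a) The logit changes by some $\theta$ with $|\theta|\le2\Lambda\delta\le1$. Hence $|e^\theta-1|\le4\Lambda\delta$. The change in $v$ contributes at most a further $\delta$, relative to $Z_{\ell h}(x)w_{\ell h}(x,y)$.

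(b) Write $Z=Z_{\ell h}(x)$, $a=a_{\ell h}(x)$, $G_h=(z_0,z)$ and $z_0'=\max\{z_0,e^{-\Lambda}\}$. Since $Z\ge e^{-\Lambda}$, we have $|z_0'-Z|\le6\Lambda\delta Z\le Z/2$. Also $\|z-z_0'a\|\le12\Lambda\delta Z$. Therefore $\|\rho(G_h)-a\|\le24\Lambda\delta$, and the claim follows because $f_\ell$ is $\Lambda$-Lipschitz. ∎

*Proof of Proposition 5.3.* Put $\delta_\ell=\varepsilon\Gamma^{\ell-L}$. Consider the event that, for all $\ell,h$ and all $x\in\{q,X_1,\dots,X_T\}$,
$$
\Big\|\frac1T\sum_{t=1}^Tw_{\ell h}(x,X_t)\,(1,\phi_{\ell-1}(X_t))-(1,a_{\ell h}(x))\Big\|\le\delta_0 .
$$
For fixed $x$, each coordinate of a summand has absolute value and second moment at most $\kappa$. When $x$ is a sample point, condition on it; its own term contributes at most $2\kappa/T\le\delta_0/2$ to the deviation. By Bernstein's inequality, the event fails with probability at most
$$
2LH(d+1)(T+1)\,e^{-cT\delta_0^2/\kappa}\le\varepsilon .
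$$

On this event, suppose that the features computed from $\nu_T$ at layer $\ell-1$ are within $\delta_{\ell-1}$ of $\phi_{\ell-1}$ at all these points. This holds for $\ell=1$. By Lemma A.1(a), the empirical average of $g_{\ell h}$ differs from $Z(1,a)$ by at most
$$
\big(5\Lambda\delta_{\ell-1}(1+\delta_0)+\delta_0\big)Z\le6\Lambda\delta_{\ell-1}Z .
$$
The empirical attention output is $\rho$ of this average. Lemma A.1(b) gives error at most $\delta_\ell$ at layer $\ell$, and $\delta_L=\varepsilon$. ∎

## B. Proof of Theorem 6.1

### B.1. A batched multilevel estimator

For a large constant $C_1=C_1(L)$, set
$$
J=\lceil\log_2(2/\varepsilon)\rceil,\qquad m_0=\lceil C_1\Gamma^{2L}(J+1)^2\lambda\rceil,\qquad M_i=4^i\lceil\kappa/B\rceil m_0 .
$$
For $0\le j\le J$, the procedure $\mathrm{Call}(\ell,j)$ takes a batch $x_1,\dots,x_B$ and estimates $\phi_\ell$ at these points. $\mathrm{Call}(0,j)$ returns its batch and takes no time. For $\ell\ge1$, it has three parts.

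1. Run $\mathrm{Call}(\ell-1,j)$ on the same batch. In a *store step*, save the results as $u_1,\dots,u_B$ and set $G_{b,h}=0$ for all $b\in[B]$ and $h\in[H]$.
2. For $i=0,\dots,j$, perform $M_{j-i}$ rounds of the following.
   - In $B$ *read steps*, take fresh tokens $Y_1,\dots,Y_B$.
   - Run $\mathrm{Call}(\ell-1,i)$ on them, obtaining $v_1,\dots,v_B$. In an *add step*, increase each $G_{b,h}$ by $(BM_{j-i})^{-1}\sum_{b'}g_{\ell h}(u_b,v_{b'})$.
   - If $i\ge1$, run $\mathrm{Call}(\ell-1,i-1)$ on the same $Y_1,\dots,Y_B$. Perform the corresponding add step with the opposite sign.
3. Return $f_\ell(u_b,\rho(G_{b,1}),\dots,\rho(G_{b,H}))$ for each $b$.

Each store, read or add step occupies one position of the context. Only read steps use the token at that position, and the schedule is deterministic. The value returned for $x_b$ depends only on $x_b$ and on the tokens read during the call. Thus a call evaluates a random function that is independent of its batch.

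The estimator is the first output coordinate of $\mathrm{Call}(L,J)$ on $B$ copies of $q$. Let $\tau$ be its number of steps.

**Lemma B.1 (Length).** $\tau\le4^J\big(10(J+1)m_0\big)^L\kappa^L/B^{L-1}$.

*Proof.* Let $\tau_{\ell,j}$ be the length of $\mathrm{Call}(\ell,j)$, and put $\omega_\ell=\max_{j\le J}4^{-j}(\tau_{\ell,j}+B)$. Then $\omega_0=B$. A round with index $i$ has $B$ read steps, at most two subcalls and at most two add steps, so it lasts at most $3\cdot4^i\omega_{\ell-1}$. Hence
$$
\tau_{\ell,j}+B\le4^j\omega_{\ell-1}+1+3(J+1)M_04^j\omega_{\ell-1}.
$$
This gives $\omega_\ell\le5(J+1)M_0\,\omega_{\ell-1}$. Finally, $M_0\le2\kappa m_0/B$. ∎

### B.2. Accuracy

Members of a batch share their later samples, so their errors are dependent. We therefore apply concentration to whole rounds.

**Lemma B.2.** *With probability at least $1-\varepsilon$, the estimator is within $\varepsilon/2$ of $F(\nu,q)$.*

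*Proof.* Put $\delta_{\ell,j}=2^{-j}\Gamma^{\ell-L}$. Consider a modified run in which each value returned by $\mathrm{Call}(\ell,j)$ at a point $x$ is clipped coordinatewise to within $\delta_{\ell,j}$ of $\phi_\ell(x)$. The clipped values remain in $\mathcal X$. If this clipping never changes a value, the modified and actual runs coincide, and the final error is at most $2^{-J}\le\varepsilon/2$.

Fix a call of type $(\ell,j)$ in the modified run. Condition on a point $x$ of its batch and on the stored value $u$ for that point. Fix a head, omit the indices $\ell,h$, and write $\delta=\delta_{\ell-1,j}$ and $Z=Z(x)$. Conditionally, all rounds are independent.

*Bias.* The expectations telescope over $i$. Hence $\mathbb EG=\mathbb E\,g(u,v)$, where $v$ is the value of a modified $\mathrm{Call}(\ell-1,j)$ at $Y\sim\nu$. Since $\mathbb E\,w(x,Y)=1$, Lemma A.1(a) gives
$$
\|\mathbb EG-Z(1,a(x))\|\le5\Lambda\delta Z. \tag{B.1}
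$$

*Fluctuation.* Consider one token $Y_b$ in a round with index $i$, before the factor $(BM_{j-i})^{-1}$ is applied. By Lemma A.1(a), its contribution has norm at most $2Zw(x,Y_b)$ if $i=0$. If $i\ge1$, its two contributions have a sum of norm at most $15\Lambda\delta_{\ell-1,i}Zw(x,Y_b)$. Both bounds are at most $2^{1-i}Zw(x,Y_b)$.

Put $n_i=BM_{j-i}/\kappa\ge4^{j-i}m_0$. The contribution of the round to one coordinate of $G/Z$ is therefore $2^{1-i}V/n_i$, where
$$
|V|\le\xi:=\frac1\kappa\sum_{b=1}^Bw(x,Y_b).
$$
The variables $w(x,Y_b)/\kappa$ are independent, lie in $[0,1]$ and have mean $1/\kappa$. Since $B\le\kappa$,
$$
\mathbb Ee^{2\xi}\le(1+7/\kappa)^B\le1+C_0B/\kappa,\qquad C_0:=e^7 .
$$
Now use $e^z\le1+z+z^2e^{|z|}/2$ and $\xi^2e^\xi\le e^{2\xi}-1$. They give
$$
\mathbb Ee^{t(V-\mathbb EV)}\le\exp\{C_0t^2B/(2\kappa)\},\qquad |t|\le1 .
$$
For the sum over the $M_{j-i}$ rounds and $0<\theta\le1$, Chernoff's bound yields
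$$
\Pr\Big(\Big|\sum(V-\mathbb EV)\Big|>n_i\theta\Big)\le2e^{-n_i\theta^2/(2C_0)} .
$$
Take $\theta=2^{i-1}\delta/(J+1)$. Then $n_i\theta^2\ge m_0/(4\Gamma^{2L}(J+1)^2)\ge C_1\lambda/4$.

Take a union bound over $i$, coordinates and heads. Except with probability $2(J+1)(d+1)He^{-C_1\lambda/(8C_0)}$, every head satisfies $\|G-\mathbb EG\|\le\delta Z$. In that case (B.1) and Lemma A.1(b) show that the value returned at $x$ is within $\Gamma\delta=\delta_{\ell,j}$ of $\phi_\ell(x)$ before clipping.

Every call with $\ell\ge1$ has its own store step, so there are at most $B\tau$ pairs of a call and a point. By Lemma B.1, $\log(B\tau)\le C\lambda+L\log C_1$, with $C$ independent of $C_1$. For large $C_1$, the total failure probability is at most $\varepsilon$. ∎

### B.3. An S6 register primitive

**Lemma B.3.** *Let $0<\eta<1/2$. Suppose the input $u_t$ contains the constant $1$, a bit $\chi_t$ and a vector $v_t$. With one extra state coordinate, an S6 layer can output $(\mathbf h_t,u_t)$ while performing either of the updates*
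$$
\mathbf h_t=\mathbf h_{t-1}+v_t
\qquad\text{or}\qquad
\mathbf h_t=\alpha_t\mathbf h_{t-1}+v_t,\quad
\alpha_t=\begin{cases}\eta,&\chi_t=1,\\1-\eta,&\chi_t=0.\end{cases}
$$

*Proof.* For the first update, take $\mathsf A=0$ and $\Delta\equiv1$, and let $\mathsf B$ select $v_t$.

For the second, take $\mathsf A=-I$ and choose the affine function inside $\Delta$ so that $e^{-\Delta(u_t)}=\alpha_t$. The update is then $\alpha_t\mathbf h_{t-1}+(1-\alpha_t)\mathsf B(u_t)u_t$. Let $\mathsf B(u_t)$ select $v_t$ with the factor $(1-\chi_t)/\eta+\chi_t/(1-\eta)$, which is affine in $u_t$.

Initialize the extra coordinate to $1$. Let its entry of $\mathsf B(u_t)u_t$ be $0$ in the first case and $1$ in the second, so that it stays equal to $1$. The affine readout $\mathsf C(u_t)$ multiplies it by $u_t$. ∎

### B.4. Proof of Theorem 6.1

*Registers.* We use one S6 layer for each of the following registers, in this order:
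$$
\text{clock},\quad\text{query},\quad\mathbf Y_1,\dots,\mathbf Y_L,\quad\mathbf U_1,\mathbf G_1,\ \dots,\ \mathbf U_L,\mathbf G_L,\quad\text{answer}.
$$
At any time, at most one call is active at each level $\ell$. The registers $\mathbf Y_\ell$, $\mathbf U_\ell$ and $\mathbf G_\ell$ hold its tokens $Y_b$, its stored values $u_b$ and its accumulators $G_{b,h}$. This gives $3L+3$ layers and state dimension $O(LBHd)$.

The clock, query and answer registers use the first update of Lemma B.3. The clock equals the position $t$. The query register receives $q$ at $t=0$ and zero afterwards. The other registers use the second update, with $\chi_t$ as a reset bit.

*Control.* Given the type $(\ell,j)$ of a call and the offset of $t$ within it, comparisons with precomputed lengths and one division with remainder locate $t$. They identify either the current step or the type and offset of the current subcall. Repeating this at most $L$ times determines the step at time $t$ and the part in which each active call is. Since $\log\tau\le C\lambda$, all control bits are computed from the binary digits of $\min\{t,\tau+2\}$ by a Boolean circuit of size $(B\lambda)^C$.

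ReLU networks perform these operations exactly. The leading digit of an integer $0\le t<2^r$ is $(t-2^{r-1}+1)_+-(t-2^{r-1})_+$; subtract its contribution and repeat. Boolean gates are ReLU functions of bits. For a bit $\chi$ and $|v|\le K$,
$$
\chi v=(v-K(1-\chi))_+-(-v-K(1-\chi))_+ .
$$

*Data flow.* Suppose first that $\eta=0$ in the register updates and that $g_{\ell h}$ and $\rho$ are available exactly. Let $O_0=\mathbf Y_{\ell'}$, where $\ell'$ is the lowest level whose active call is in part 2. If there is no such level, let $O_0$ be $B$ copies of $q$. For $\ell\ge1$, let $O_\ell$ be the expression in part 3, evaluated on $\mathbf U_\ell$ and $\mathbf G_\ell$.

At a store or add step of level $\ell$, the value of the subcall that has just ended is $O_{\ell-1}$. For $\ell=1$, this follows from the way batches are passed down. For $\ell>1$, it holds because the registers of level $\ell-1$ have not changed since that subcall ended. The steps are implemented as follows.

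- A read step adds the current token to one slot of $\mathbf Y_\ell$. The first read step of a round also resets $\mathbf Y_\ell$.
- A store step resets $\mathbf U_\ell$ and $\mathbf G_\ell$ and adds $O_{\ell-1}$ to $\mathbf U_\ell$.
- An add step adds to $\mathbf G_\ell$ the prescribed function of $\mathbf U_\ell$ and $O_{\ell-1}$. Its coefficient is selected by control bits.
- At $t=\tau+1$, the answer register receives the first coordinate of $O_L$. At all other times it receives zero.

The input of each register depends only on the current token and on earlier registers in the list. The computation therefore has the form of a Mamba model.

*Approximation and rounding.* Clip the arguments of $g_{\ell h}$ to $\mathcal X$. Choose $K=e^{C\lambda}$ larger than $\tau+2$, than the ideal register contents up to time $\tau+1$ plus one, and than the Lipschitz constants of the register inputs.

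A product of two numbers bounded by $K'\ge 2$ is approximated within $\eta'$ by a ReLU network of size $O(\log(K'/\eta'))$ (Yarotsky, 2017, Proposition 3, after rescaling). For the exponential on $[-\Lambda,\Lambda]$, use its Taylor polynomial of degree $O(\Lambda+\log(1/\eta))$. For the reciprocal on $[e^{-\Lambda},K]$, use
$$
\frac1z=\frac1K\prod_{i<r}\Big(1+(1-z/K)^{2^i}\Big)+\frac{(1-z/K)^{2^r}}z ,
$$
whose last term is at most $\eta/2$ for some $r\le C(\lambda+\log(1/\eta))$. Thus ReLU networks of size polynomial in $\lambda$ and $\log(1/\eta)$ approximate $g_{\ell h}$ and $\rho$ within $\eta$ on the required domains. The networks $f_\ell$ are used unchanged.

Take $\eta=2^{-p}$ and allow rounding at precision $p$. The clock and the control bits remain exact up to time $\tau+2$, and later saturation of the clock has no effect. Suppose that all earlier registers have error at most $e\le1$ up to time $\tau+1$. In one step, the error of the next register grows by at most:

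- $K(e+\eta)$ from its input;
- $K\eta$ from its gate;
- $\eta$ from rounding.

Its error up to time $\tau+1$ is therefore at most $4K^2\max\{e,\eta\}$. By induction, the answer has error at most $(4K^2)^{3L+2}\eta$. This is at most $\varepsilon/2$ for some $p=O_L(\lambda)$.

The answer lies in $[-1,1]$ and is never changed after position $\tau+1$. The parameter count is at most $(BP\lambda)^C$. Since $4^J\le16/\varepsilon^2$, Lemmas B.1 and B.2 complete the proof. ∎

Corollary 6.2 follows because the expected error is at most $\varepsilon+2\varepsilon$.

## C. Proof of Theorem 6.4

Throughout this appendix,
$$
n=\log_2N,\qquad k=\Big\lceil\log_2\frac{100LN^{L+1}}{\varepsilon^2}\Big\rceil,\qquad
m=\Big\lfloor\frac N{80k}\Big\rfloor,\qquad D=S+k,\qquad \eta=N^22^{-k}.
$$
Note that $k\le C\vartheta$ and $\eta\le1/100$.

### C.1. The contexts and the Transformer

Fix a tag $i_\star$. For $\sigma\in\{\pm1\}$, define a measure on $[N]\times\{\pm1\}$ by
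$$
\mu_\sigma(i,z)=\frac{1+2\varepsilon\sigma z\,\mathbf 1\{i=i_\star\}}{2N}.
$$
Given keys $s_1,\dots,s_{L-1}$, put
$$
\nu_L=\mu_\sigma,\qquad \nu_\ell=\operatorname{Lock}_{s_\ell}\nu_{\ell+1}\quad(1\le\ell<L).
$$
The family $\mathcal V$ consists of the measures $\nu_1$ for all keys and both signs. The word lengths satisfy $b_L=n+1$ and $b_\ell=2b_{\ell+1}+(k+1)n$, so $b_1\le C\vartheta^2$.

**Lemma C.1 (Attention removes the locks).** *There are a depth-$L$ Transformer of scale $C\vartheta^2$ with at most $\vartheta^C$ parameters, and a query $q$, such that every $\nu_1\in\mathcal V$ has sharpness at most $N$ and $\sigma F(\nu_1,q)\ge3\varepsilon/2$.*

*Proof.* Encode bits as signs, so that addition in $\mathbb F_2$ becomes multiplication. Take $d=b_1+n$ and $H=k$. The first $b_1$ coordinates hold the current word, padded with zeros. The last $n$ coordinates are zero for context tokens and are copied by each layer $\ell<L$. The query has zero word field and has $i_\star$ in its last $n$ coordinates.

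Put $\beta=\frac12\log(4n)$. Suppose tags are uniform and a head uses the logit $\beta\langle v,i(y)\rangle$, where $i(y)$ is the tag of $y$. The weights depend on $y$ only through its tag, so they are at most $N$ for every vector $v$. If $v$ is itself a tag, the attention mass on that tag is
$$
(1+e^{-2\beta})^{-n}\ge1-ne^{-2\beta}=3/4 .
$$

Suppose that before layer $\ell<L$ the context words have law $\nu_\ell$. For a token with word $(i,s_\ell(i),a,y)$, head $h$ uses $v=a_h$. Each key coordinate of its output has the sign of the corresponding coordinate of $s_\ell(a_h)$, and magnitude at least $1/2$. Doubling and clipping recovers $s_\ell(a_h)$ exactly.

A product of $k+1$ signs is a $1$-Lipschitz piecewise linear function of their sum, with $O(k)$ pieces and range $[-1,1]$. Hence a $(2k+1)$-Lipschitz network $f_\ell$ outputs the word $y+s_\ell[a]$. These words have law $\nu_{\ell+1}$.

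In layer $L$, one head uses the last $n$ coordinates as $v$, and the other heads have zero logits. The network $f_L$ outputs the averaged content $z$. At the query, this equals $2\varepsilon\sigma(1+e^{-2\beta})^{-n}$. The scale and parameter bounds follow from the construction. ∎

### C.2. Decryption of spread ciphertexts

Fix $\Omega=\mathbb F_2^b$ and assume $m\ge1$. Let $\mathcal C=[N]^k\times\Omega$ be the set of ciphertexts, and define $\operatorname{dec}_s(a,y)=y+s[a]$. Under $\operatorname{Lock}_s\mu$, the ciphertext $c$ has density $|\Omega|\,\mu(\operatorname{dec}_sc)$ with respect to the uniform law.

Call a law on $\mathcal C^r$ *$K$-spread* if its marginal on every $A\subseteq[r]$ has density at most $K^{|A|}$ with respect to the uniform law.

**Lemma C.2.** *Fix the entries of $s$ on a set $I\subseteq[N]$ with $|I|\le m$, and let the other entries be independent and uniform. Let $\pi$ be a fixed $K$-spread law on $\mathcal C^r$, with $r\le m$ and $K\le N$. Let $\mu_1,\dots,\mu_r\in\mathcal P(\Omega)$. With probability at least $1-2^{-m}$ over $s$,*
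$$
\Big|\mathbb E_{c\sim\pi}\prod_{t=1}^r|\Omega|\,\mu_t(\operatorname{dec}_sc_t)-1\Big|\le\eta .
$$

*Proof.* Expanding the product shows that the difference is $\sum_{A\ne\emptyset}E_A(s)$, where
$$
E_A(s)=\mathbb E_{c\sim\pi}\prod_{t\in A}\big(|\Omega|\mu_t(\operatorname{dec}_sc_t)-1\big).
$$
Let $|A|=j$, and let $\varrho_A$ be the marginal density of $\pi$ on $A$. Substituting $y_t=x_t+s[a_t]$ gives $E_A(s)=\mathbb E_a\psi(a,s)$, where the $a_t\in[N]^k$ are independent and uniform and
$$
\psi(a,s)=\sum_{x\in\Omega^A}\varrho_A\big((a_t,x_t+s[a_t])_{t\in A}\big)\prod_{t\in A}\big(\mu_t(x_t)-|\Omega|^{-1}\big).
$$
In particular, $|\psi|\le(2K)^j$.

Let $p=\lceil m/j\rceil$. Write $E_A(s)^{2p}$ as an expectation over $2p$ independent copies of $a$. These copies form a list of $n_0=2pjk\le4mk$ independent uniform indices in $[N]$.

Suppose an index outside $I$ occurs exactly once in the list, say within $a_t$ in one copy. Averaging over that entry of $s$ makes $x_t+s[a_t]$ uniform and affects no other argument or copy. The averaged density no longer depends on $x_t$, and $\sum_{x_t}(\mu_t(x_t)-|\Omega|^{-1})=0$. Such a list contributes zero to $\mathbb E_sE_A^{2p}$.

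In every other list, at least half of the entries lie in $I$ or repeat an earlier entry. Given the earlier entries, each entry has this property with probability at most $(m+n_0)/N\le1/16$. These lists therefore have probability at most $2^{n_0}16^{-n_0/2}=2^{-n_0}$. It follows that
$$
\|E_A\|_{L^{2p}}\le(2K2^{-k})^j .
$$

Put $\theta=2Km2^{-k}\le\eta/4$. Minkowski's inequality gives $\|\sum_{|A|=j}E_A\|_{L^{2p}}\le\theta^j$. By Markov's inequality, this sum exceeds $(2\theta)^j$ in absolute value with probability at most $2^{-2pj}\le2^{-m-j}$. Take a union bound over $j\ge1$, and note that $\sum_{j\ge1}(2\theta)^j\le4\theta\le\eta$. ∎

### C.3. Density-restoring partition

The next lemma is the partition argument of Göös et al. (2017), with a proof for our parameters. Let $U$ be the uniform law on $\mathcal C^m$.

**Lemma C.3.** *Let $f:\mathcal C^m\to\Sigma$, with $|\Sigma|\le2^S$. There is a partition of $\mathcal C^m$ into cells and a remainder of $U$-measure at most $2^{-k}$, such that each cell $E$ has the following properties.*

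1. *The function $f$ is constant on $E$.*
2. *A set $J_E$ of at most $D$ coordinates is fixed on $E$.*
3. *Under $U(\cdot\mid E)$, the other coordinates are $2$-spread.*

*Proof.* Treat each fiber of $f$ separately. Let $E_0$ be its unassigned part, and suppose $U(E_0)\ge2^{-D}$. Choose an inclusion-maximal set $J$ for which some value $\alpha$ satisfies
$$
U(c_J=\alpha\mid E_0)\ge(2/|\mathcal C|)^{|J|}.
$$
The empty set qualifies, so $J$ exists. The left side is at most $2^D|\mathcal C|^{-|J|}$, hence $|J|\le D$.

Make $E=E_0\cap\{c_J=\alpha\}$ a cell. A violation of property 3 would allow $J$ to be enlarged. Remove $E$ and repeat. At the end, each fiber leaves measure less than $2^{-D}$, so the remainder has measure at most $2^{S-D}=2^{-k}$. ∎

### C.4. Removing one lock

The following lemma is the main step. It says that $S$ bits computed from $m$ locked tokens can be simulated from the key and only $D=S+k$ unlocked tokens.

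For a Markov kernel $Q$ from states and $r$ tokens to states, write $Q(u,\mu)$ for the law of the new state when the old state is $u$ and the tokens are i.i.d. from $\mu$.

**Lemma C.4.** *Assume $(b+1)D\le m$. Let $Q$ be a kernel on a state set $\Sigma$, with $|\Sigma|\le2^S$, that reads $m$ locked tokens. There are kernels $Q'_s$, indexed by keys and each reading $D$ elements of $\Omega$, such that for every $\mu\in\mathcal P(\Omega)$,*
$$
\mathbb E_s\max_{u\in\Sigma}\operatorname{TV}\big(Q(u,\operatorname{Lock}_s\mu),\ Q'_s(u,\mu)\big)\le5\eta .
$$
*Here $s$ is uniform, and the kernels $Q_s'$ do not depend on $\mu$.*

*Proof.* Fix $u$, the internal randomness of $Q$, and the tags $i_1,\dots,i_m$. Condition on the entries of $s$ on $I=\{i_1,\dots,i_m\}$. The new state is now a fixed function $f$ of the $m$ ciphertexts. Apply Lemma C.3 to $f$.

*The simulator.* Define a reference experiment that does not use the remaining key entries. Draw $c_1,\dots,c_{m+D}$ independently and uniformly from $\mathcal C$. Let $\mathbf E$ be the part of the partition containing $(c_1,\dots,c_m)$, with $J_{\mathbf E}=\emptyset$ for the remainder. Let $e\in\mathcal C^D$ list the coordinates in $J_{\mathbf E}$ in increasing order, followed by $c_{m+1},c_{m+2},\dots$ as needed.

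The entries of $e$ are distinct coordinates of a uniform vector. A union bound over their positions shows that the law of $e$ is $(m+D)$-spread, and $m+D\le N$.

Given $s$ and an input $x\in\Omega^D$, the simulator samples $\mathbf E$ from the reference experiment conditioned on $\operatorname{dec}_se=x$, with decryption applied coordinatewise. It outputs the value of $f$ on that cell. It outputs an arbitrary state if $\mathbf E$ is the remainder or the conditioning event is null.

*Cell probabilities.* For a part $E$ with fixed values $(\alpha_t)_{t\in J_E}$, define
$$
V_s(E):=U(E)\prod_{t\in J_E}|\Omega|\,\mu(\operatorname{dec}_s\alpha_t)
=\sum_{x\in\Omega^D}\mu^{\otimes D}(x)\,|\Omega|^D\Pr(\mathbf E=E,\ \operatorname{dec}_se=x).
$$
The second equality holds because each padding coordinate decrypts to an independent uniform element of $\Omega$.

In the real experiment, a cell $E$ has probability
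$$
\mathrm{Real}(E)=V_s(E)\,\Theta_E(s),\qquad
\Theta_E(s)=\mathbb E_{c\sim U(\cdot\mid E)}\prod_{t\notin J_E}|\Omega|\,\mu(\operatorname{dec}_sc_t).
$$
Call $E$ *bad* for $s$ if $|\Theta_E(s)-1|>\eta$. By Lemma C.2, each cell is bad with probability at most $2^{-m}$. Since $V_s(E)\le2^{bD}U(E)$,
$$
\mathbb E_s\sum_{E\text{ bad}}V_s(E)\le2^{bD-m}\le2^{-D}. \tag{C.1}
$$

Next apply Lemma C.2 to the law of $e$, with point masses as the $\mu_t$, and take a union bound over $x$. With probability at least $1-2^{bD-m}\ge1-2^{-D}$ over $s$,
$$
|\Omega|^D\Pr(\operatorname{dec}_se=x)\ge1-\eta\qquad\text{for all }x\in\Omega^D. \tag{C.2}
$$

Suppose (C.2) holds. On input $x\sim\mu^{\otimes D}$, the simulator selects a part $E$ with probability $\mathrm{Sim}(E)\le V_s(E)/(1-\eta)$. In particular, it selects the remainder with probability at most $2\cdot2^{-k}\le2\eta$. Every cell that is not bad satisfies $\mathrm{Real}(E)\ge(1-\eta)^2\,\mathrm{Sim}(E)$.

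Couple the two experiments so that they select the same cell as often as possible. The distance between their outputs is then at most
$$
\mathrm{Sim}(\text{remainder})+\sum_{\text{cells }E}\big(\mathrm{Sim}(E)-\mathrm{Real}(E)\big)_+
\le4\eta+2\sum_{E\text{ bad}}V_s(E).
$$
Together with (C.1) and the failure probability of (C.2), this gives
$$
\mathbb E_s(\operatorname{TV}-4\eta)_+\le3\cdot2^{-D}. \tag{C.3}
$$

*Removing the conditioning.* Let $Q'_s$ draw the tags and the internal randomness itself, read the values $s(i_t)$ from the key, and run the corresponding simulator. By convexity, (C.3) holds for $Q(u,\operatorname{Lock}_s\mu)$ and $Q_s'(u,\mu)$, for each $u$. Summing over the states gives
$$
\mathbb E_s\max_u\operatorname{TV}\le4\eta+3\cdot2^{S-D}=4\eta+3\cdot2^{-k}\le5\eta .\qquad\blacksquare
$$

The maximum over $u$ lies inside the expectation. The lemma can therefore be applied in the middle of a run, when the state is already correlated with the key.

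### C.5. Proof of Theorem 6.4

We prove a stronger statement about the law of the final state.

**Lemma C.5.** *Suppose*
$$
T\le\frac{N}{1600\varepsilon^2}\max\Big\{1,\frac{cN}{S\vartheta^4}\Big\}^{L-1}.
$$
*Let $\mathbb P_\sigma$ be the law of the final state of an $S$-bit streaming algorithm on $T$ samples from $\nu_1$, averaged over independent uniform keys. Then $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le1/5$.*

*Proof.* Each $\mu_\sigma$ has $\chi^2$-divergence $4\varepsilon^2/N$ from the uniform law. Since $\mathrm{KL}\le\chi^2$, Pinsker's inequality and the triangle inequality give
$$
\operatorname{TV}(\mu_+^{\otimes r},\mu_-^{\otimes r})\le\frac1{10}\qquad\text{for }r\le\frac N{800\varepsilon^2}. \tag{C.4}
$$

*Large state.* Suppose $(b_1+1)D>m$. Then $N<80k(b_1+1)D\le CS\vartheta^4$, so the maximum in the statement is $1$ when $c$ is small. Given the keys, a sample from $\nu_1$ is a randomized function of one sample from $\mu_\sigma$, and (C.4) applies. The same argument covers $L=1$.

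*Small state.* Now suppose $L\ge2$ and $(b_1+1)D\le m$. Put
$$
R=\lfloor m/D\rfloor,\qquad t=\Big\lfloor\frac{N}{800\varepsilon^2D}\Big\rfloor .
$$
Then $R\ge\max\{1,cN/(S\vartheta^4)\}$. Also $D\le m\le N/200$, so $t\ge1$ and $tD\ge N/(1600\varepsilon^2)$. Hence $T\le tDR^{L-1}$. After padding with ignored tokens, the algorithm is a sequence of $tR^{L-1}$ kernels, each reading $D$ tokens from $\nu_1$.

We remove the locks in order. Before stage $\ell$, we have $tR^{L-\ell}$ kernels on the original state set. Each reads $D$ tokens from $\nu_\ell$, and the kernels depend only on $s_1,\dots,s_{\ell-1}$.

Merge each group of $R$ consecutive kernels into one. A merged kernel reads $RD\le m$ tokens, so we may regard it as reading $m$ tokens and ignoring the excess. Replace it by the kernel from Lemma C.4 for the key $s_\ell$. This leaves $tR^{L-\ell-1}$ kernels. Each reads $D$ tokens from $\nu_{\ell+1}$, and they depend only on $s_1,\dots,s_\ell$.

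To bound the error at this stage, condition on $\sigma$ and on all keys except $s_\ell$. This fixes the old kernels and the measure $\nu_{\ell+1}$. For each value of $s_\ell$, replacing the kernels one at a time changes the law of the final state by at most the sum of their worst-case distances over starting states. By Lemma C.4, each replacement costs at most $5\eta$ on average over $s_\ell$.

There are at most $LtR^{L-2}\le LN^{L-1}/\varepsilon^2$ replacements in all stages together. For each $\sigma$, their total cost is at most
$$
5LN^{L+1}\varepsilon^{-2}2^{-k}\le1/20 .
$$
The last program reads only $tD\le N/(800\varepsilon^2)$ samples from $\mu_\sigma$, and its kernels do not depend on $\sigma$. By (C.4),
$$
\operatorname{TV}(\mathbb P_+,\mathbb P_-)\le\frac1{20}+\frac1{10}+\frac1{20}=\frac15 .\qquad\blacksquare
$$

By Lemma C.1, any estimate within $\varepsilon$ of $F(\nu_1,q)$ has sign $\sigma$. An algorithm that succeeds with probability at least $2/3$ on all of $\mathcal V$ therefore has $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\ge1/3$. By Lemma C.5, its context length exceeds the stated bound. This proves Theorem 6.4. ∎

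## D. Proof of Corollary 6.5

Choose a net of the state ball with Euclidean mesh $\delta=(1-r)/(100L_0)$ and at most $(3R_0/\delta)^{d_0}$ points. Round the initial state and every later state to this net. The result is a streaming algorithm with $S\le Cd_0\zeta$ bits.

By contraction, the rounded state stays within $\delta/(1-r)$ of the exact state. The two outputs therefore differ by at most $1/100$.

Take $T=\lceil\log(200R_0L_0)/(1-r)\rceil\le C\zeta/(1-r)$. Couple a run of length $T$ with any longer run by giving them the same last $T$ tokens. Their outputs differ by at most $2R_0L_0r^T\le1/100$. Hence the expected output of the rounded model at length $T$ is within $1/50$ of the infinite-context operator.

For $\varepsilon=1/2$, Lemma C.1 gives $\sigma F\ge3/4$. The expected output of the rounded model, multiplied by $\sigma$, is thus at least $3/4-1/4-1/50=0.48$. Since outputs lie in $[-1,1]$, we obtain $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\ge0.48>1/5$. Lemma C.5 and $\vartheta\le\zeta$ now give
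$$
\frac{C\zeta}{1-r}\ \ge\ T\ \ge\ cN\Big(\frac{cN}{d_0\zeta^5}\Big)^{L-1}.
$$
Rearranging proves the corollary. ∎
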